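# Pisarenko's Method with a Long Window: A Cauchy Error Law for Random Frequencies and Asymptotic Efficiency with Weighted Covariances

Claude

*Autonomous unpublished manuscript*

*Abstract*—Pisarenko's harmonic retrieval (PHR) method estimates the frequencies of $P$ real sinusoids from one minimum eigenvector of an $N\times N$ sample covariance matrix. Its classical error analysis requires $N=2P+1$ and finds the method inefficient. We determine the error for longer windows. For fixed $N$ and i.i.d. noise with a finite fourth moment, we find the limit law as the number of samples $n$ grows. Its absolute mean is infinite exactly when $N\ge 2P+3$. If the frequencies are drawn from a density, this law becomes Cauchy as $N\to\infty$, with an explicit scale. For such frequencies, Gaussian noise and suitably weighted sample covariances, we then let $N$ grow with $n$, up to $n^{3/4}$. The error is the sum of a Cauchy term and a Gaussian term with the Cramér–Rao variance. At fixed SNR, the weighted method is therefore asymptotically efficient, in distribution, when $n^{2/3}(\log n)^{1/3}\ll N\le n^{3/4}$. If neighboring spectral lines are merged, efficiency holds for every fixed set of distinct frequencies.

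## I. INTRODUCTION

Recovering sinusoidal frequencies from noisy samples is a basic task of signal processing, and the PHR method [1] is the ancestor of the subspace techniques used for it. The method reads the frequencies off the zeros of a single eigenvector.

Let the data be
$$x(t)=\sum_{p=1}^P\beta_p\cos(\omega_pt+\phi_p)+v(t),\tag{1}$$
where the $\omega_p\in(0,\pi)$ are distinct and the $v(t)$ are i.i.d. with mean zero and variance one. The SNR of the $p$th sinusoid is $\rho_p=\beta_p^2/2>0$. For a window length $N\ge2P+1$, the smallest eigenvalue of the asymptotic $N\times N$ covariance matrix has multiplicity $N-2P$. Its eigenspace is called the noise subspace.

Thompson [2] and Reddy *et al.* [3] gave adaptive versions of the method. Mathew, Dasgupta and Reddy [4] obtained a faster Newton-type recursion, allowed every $N\ge2P+1$, and proved local convergence to the noise subspace. This leaves open how accurate the resulting frequencies are.

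Sakai [5] and Stoica and Nehorai [6] answered that question for $N=2P+1$. The error is Gaussian and of order $n^{-1/2}$. By comparison, the Cramér–Rao bound on the variance is asymptotically $12/(\rho_pn^3)$, and maximum likelihood attains it [7]. The linearization in [5], [6] fails for longer windows, because the eigenvector then has no deterministic limit. Analyses of MUSIC and ESPRIT, from [8] to the nearly optimal rates of [9], avoid this difficulty because those methods use a whole invariant subspace. We know of no earlier limit law for the PHR frequencies with $N>2P+1$.

In this paper, we obtain that law for every fixed $N$, for both the sample eigenvector and a restarted form of the recursion of [4]. For frequencies drawn from a density, we show that it becomes Cauchy for long windows. We then show that, with weighted covariances and Gaussian noise, the Cauchy term can be pushed below the Cramér–Rao bound. The main tool is a description of the minimum eigenvector of a random Toeplitz matrix. It builds on the work of Sen and Virág [10], who found the size of the corresponding eigenvalue.

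Section II defines the estimators. Sections III and IV state the results for fixed and long windows. Section V analyzes the minimum eigenvector, and Section VI concludes. The remaining proofs are in the appendix.

## II. THE ESTIMATORS

Put $h=(N-1)/2$ and index coordinates by $j=-h,\dots,h$. Define
$$\mathbf c(\theta)=(\cos j\theta)_j,\qquad \mathbf s(\theta)=(\sin j\theta)_j,\qquad \mathbf V(\theta)=\mathbf c\mathbf c^T+\mathbf s\mathbf s^T .$$
Let $\mathbf S$ have the $2P$ columns $\mathbf c(\omega_p),\mathbf s(\omega_p)$. The noise subspace is the kernel of $\mathbf S^T$.

A symmetric Toeplitz matrix preserves the *class* of even vectors and the class of odd vectors. Within a class, $\mathbf u$ stands for $\mathbf c$ or $\mathbf s$, respectively. The transform of a vector $\mathbf a$ of that class is $A(\theta)=\mathbf u(\theta)^T\mathbf a$.

We write $\mathbf T(\xi)$ for the symmetric Toeplitz matrix with first row $(0,\xi_1,\dots,\xi_{N-1})$. Within a class,
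$$\mathbf a^T\mathbf T(\xi)\mathbf b=\int\Xi AB,\qquad \Xi(\theta)=2\sum_{k=1}^{N-1}\xi_k\cos k\theta .$$
Unmarked integrals over the circle use $d\theta/2\pi$. "With high probability" means with probability tending to one.

We use Carathéodory's theorem [11]. A real, singular, positive semidefinite Toeplitz matrix of rank $d$ is the moment matrix of a unique positive measure on the circle. This measure is even and has $d$ atoms, called *nodes*, whose masses are called *powers*. The null vectors are those $\mathbf a$ for which $\sum a_je^{ij\theta}$ vanishes at the nodes.

*1) Eigenvector estimate.* As in [4], let
$$\mathbf R(n)=\frac1n\sum_{t=1}^n\mathbf x(t)\mathbf x^T(t),\qquad \mathbf x(t)=[x(t),\dots,x(t-N+1)]^T .$$
For a minimum eigenvector $\mathbf a$ of $\mathbf R(n)$, let $\hat\omega_p$ be the real part of the complex zero of $\sum a_je^{ij\theta}$ nearest to $\omega_p$. For fixed $N$, any consistent pilot estimate selects the same zero with high probability.

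*2) Restarted recursion.* Up to a scalar factor, the algorithm of [4] is
$$\mathbf a(k)=\mathbf R^{-1}(k)\,\mathbf a(k-1).\tag{2}$$
We restart it at time $n-m$ from an independent, uniformly distributed unit vector, without resetting $\mathbf R(k)$. The frequencies are obtained from $\mathbf a(n)$ as above.

*3) Weighted PHR estimate.* Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$w(\tau)=6\tau(1-\tau)\,\chi(\tau\log n)\,\chi((1-\tau)\log n),$$
$$\hat r_k=\frac1n\sum_t w\Big(\frac{t-k/2}{n}\Big)x(t)x(t-k),\qquad 0\le k<N.\tag{3}$$
For $N\le n^{3/4}$ and large $n$, only $x(1),\dots,x(n)$ enter. The parabola is the weight that Kay [12] used for phase differences.

Following Pisarenko, form the Toeplitz matrix of the $\hat r_k$, subtract its smallest eigenvalue from the diagonal, and compute the nodes and powers. The estimates are the $P$ nodes in $(0,\pi)$ with the largest powers.

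We also consider a *merged* variant, which repeats the following step $P$ times. Choose a closed interval of length $2/N$ in $[0,\pi]$ with the largest remaining power, report the power-weighted mean of its nodes, and delete those nodes. In both variants, estimates are matched to frequencies in increasing order.

## III. ERROR ANALYSIS FOR A FIXED WINDOW

In this section, $N$ and the parameters in (1) are fixed, and $Ev(t)^4<\infty$.

Let $\mathbf T=\mathbf T(\xi)$ with independent standard normal $\xi_k$. Let $\mathbf b$ minimize $\mathbf b^T\mathbf T\mathbf b$ over unit vectors in the noise subspace, and let $\mu$ be the minimum.

**Lemma 1:** Almost surely, $\mathbf b$ is unique up to sign, is even or odd, and satisfies $B'(\omega_p)\ne0$ for all $p$.

Define the Lagrange multipliers $\kappa_p$ and the variables $Z_p$ by
$$(\mathbf T-\mu\mathbf I)\mathbf b=-\sum_p\kappa_p\mathbf u(\omega_p),\qquad Z_p=-\frac{\kappa_p}{\rho_pB'(\omega_p)}.\tag{4}$$

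**Theorem 1:** For the eigenvector estimate,
$$\big(\sqrt n(\hat\omega_p-\omega_p)\big)_{p\le P}\Rightarrow(Z_p)_{p\le P}.$$
The same holds for the restarted recursion if $m/\sqrt n\to\infty$ and $m/n\to0$.

If $N\le2P+2$, then $Z_p$ has moments of every order. If $N\ge2P+3$, then $\Pr(|Z_p|>t)\ge c/t$ for some $c>0$ and all large $t$. In that case $\sqrt n\,E|\hat\omega_p-\omega_p|\to\infty$.

Both results are proved in Appendix A. The heavy tail arises when an extraneous zero comes close to a true frequency.

## IV. ERROR ANALYSIS FOR LONG WINDOWS

We use the following assumption.

*Random frequencies:* The vector $(\omega_1,\dots,\omega_P)$ has a fixed probability density and is independent of the noise, or of $\xi$ in (4).

The density may be concentrated in an arbitrarily small box. Define $K>0$ and $\Lambda$ by
$$K^2=\sup_{\|f\|_{L^2[0,1]}=1}\frac1{2\pi}\int_{\mathbb R}\Big|\int_0^1f(t)e^{it\theta}dt\Big|^4d\theta,\qquad \Lambda=K\sqrt{2N\log N}.\tag{5}$$
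Here $K=0.8288\ldots$ is the squared $L^2\to L^4$ norm of the sine kernel. For standard normal $\xi_k$, the theorem of Sen and Virág [10] gives
$$\lambda_{\min}(\mathbf T(\xi))/\Lambda\to-1\quad\text{in probability}.\tag{6}$$

**Theorem 2:** For random frequencies and fixed $\rho_p$, as $N\to\infty$, the variables
$$\frac{\rho_pN^{3/2}}{4K\sqrt{2\log N}}\,Z_p,\qquad p=1,\dots,P,$$
converge jointly in distribution to independent standard Cauchy variables.

Our main result lets $N$ and $n$ grow together. It also allows the SNR's to tend to zero.

**Theorem 3:** Let the noise be Gaussian. Suppose that $N\to\infty$, $N\le n^{3/4}$, the $\rho_p=\rho_p(n)$ are bounded, and
$$\rho_p^2\,nN/\log N\to\infty\quad\text{for every }p.\tag{7}$$

(a) For random frequencies, the weighted PHR estimates satisfy
$$\hat\omega_p-\omega_p=\sqrt{\frac{12}{\rho_pn^3}}\;X_p+\frac K{\rho_p}\sqrt{\frac{192\log N}{5N^3n}}\;C_p .\tag{8}$$
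The vector $(X_p)$ converges in distribution to independent standard normal variables. The vector $(C_p)$ converges in distribution to independent standard Cauchy variables.

(b) For every fixed set of distinct frequencies, the merged estimates satisfy (8) with the same limit for $(X_p)$ and with $C_p=O_P(1)$.

(c) In either case, if $\rho_pN^3/(n^2\log N)\to\infty$ for every $p$, then
$$\Big(\sqrt{\rho_pn^3/12}\,(\hat\omega_p-\omega_p)\Big)_{p\le P}\Rightarrow\mathcal N(\mathbf 0,\mathbf I).$$

The limit in (c) has the Cramér–Rao covariance. At fixed SNR, it applies to $N=\lfloor n^{3/4}\rfloor$, for example. Condition (7) says that the Cauchy scale is small compared with $1/N$, the order of the mean spacing between zeros. Theorems 2 and 3 are proved in Appendix C from the results of the next section.

## V. THE MINIMUM EIGENVECTOR OF A RANDOM TOEPLITZ MATRIX

Throughout this section, the frequencies are random, $\epsilon=1/200$, and $\gamma=N^{1/2-\epsilon}$.

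Call $\mathbf T=\mathbf T(\xi)$ *nearly Gaussian* if, with high probability,
$$\|\mathbf T-\mathbf T^0\|\le N^{1/2-5\epsilon},$$
where $\mathbf T^0=\mathbf T(\xi^0)$ has independent standard normal $\xi_k^0$ and $(\mathbf T,\mathbf T^0)$ is independent of the frequencies. We assume this from now on. Then (6) holds, $\|\mathbf T\|=O_P(\Lambda)$, and $\|\xi\|=O_P(\sqrt N)$.

In each class, let $(\lambda,\mathbf a)$ be the lowest eigenpair of $\mathbf T$, with $\|\mathbf a\|=1$. Call the class *active* if $\lambda\le\lambda_{\min}(\mathbf T)+\gamma$. Every estimate for a class is understood on the event that it is active.

Extend vectors by zero outside the window $|j|\le h$. Let $\mathcal T$ be convolution with $\xi_{|k|}$, where $\xi_k=0$ for $k=0$ and $k\ge N$. With $\boldsymbol\delta_j$ the coordinate vectors and $\pm$ the parity of the class, put
$$\mathbf e_0=\boldsymbol\delta_h\pm\boldsymbol\delta_{-h},\qquad \mathbf e_1=\boldsymbol\delta_{h+1}\pm\boldsymbol\delta_{-h-1}.$$
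Let $\mathbf t$ be the restriction of $\mathcal T\mathbf e_1$ to the window. Within the class, let $\mathbf G_\mu$ invert $\mathbf T-\mu\mathbf I$ on $\mathbf a^\perp$ and vanish on $\mathbf a$. The following lemma is proved in Appendix B.

**Lemma 2:** With high probability, the two lowest eigenvalues in an active class differ by at least $\Lambda N^{-\epsilon}/2$. Hence $\|\Lambda\mathbf G_\mu\|\le3N^\epsilon$ for $|\mu-\lambda|\le\gamma$. Uniformly in such $\mu$, and in Euclidean norm,
$$\Lambda\mathbf G_\mu\mathbf e_0=\mathbf e_0+o_P(1),\qquad \mathbf G_\mu\mathbf t=o_P(1),\qquad \Lambda\mathbf G_\mu\mathbf f=\mathbf f+o_P(\sqrt N).$$
Here $\mathbf f$ is any vector of the class that has entries bounded by one and is independent of $(\mathbf T,\mathbf T^0)$.

We next show that two boundary values determine the phase of $A$ at a typical frequency. Put
$$(\mathcal J\mathbf a)_j=a_{j-1}+a_{j+1},\qquad c_0=\mathbf a^T\mathcal J\mathbf a,$$
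$$\alpha=a_h,\qquad \eta=(\mathcal T\mathbf a)_{h+1}/|\lambda|,\qquad g=(\alpha^2+\eta^2)^{1/2}.$$
Both $|\alpha|$ and $|\eta|$ are at most $\|\xi\|/|\lambda|$, so $g=o_P(1)$. Define $g_p\ge0$ and $\psi_p$ by
$$g_pe^{i\psi_p}=2\iota\,e^{ih\omega_p}\,\frac{\alpha e^{i\omega_p}+\eta}{2\cos\omega_p-c_0},\tag{9}$$
where $\iota=1$ in the even class and $\iota=-i$ in the odd class.

**Lemma 3:** In an active class, $g\ge N^{-2}/2$ with high probability, and
$$(\mathcal J-c_0)\mathbf a=\alpha\mathbf e_1+\eta\mathbf e_0+o_P(g).\tag{10}$$
Both $g_p/g$ and $g/g_p$ are $O_P(1)$. For each fixed $l\ge0$, uniformly in $|s|\le1$,
$$h^{-l}A^{(l)}(\omega_p+s/h)=g_p\big[\cos^{(l)}(\psi_p+s)+o_P(1)\big].\tag{11}$$
If the active class is chosen as a function of $\mathbf T$, the $\psi_p$ are asymptotically independent and uniform modulo $\pi$.

*Proof:* We use the displacement structure of Toeplitz matrices [13]. Let $\mathbf J\mathbf a=\mathcal J\mathbf a-\alpha\mathbf e_1$, which is supported in the window. Restricting $\mathcal T\mathcal J\mathbf a=\mathcal J\mathcal T\mathbf a$ to the window gives
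$$(\mathbf T-\lambda\mathbf I)\mathbf J\mathbf a=|\lambda|\eta\,\mathbf e_0-\alpha\mathbf t.$$
Applying $\mathbf G_\lambda$ and Lemma 2 proves (10).

Since $|c_0|\le2$, the $k$th term of the impulse response of the recurrence defined by $\mathcal J-c_0$ has modulus at most $k$. Solving from the left end gives $1=\|\mathbf a\|\le N^2\|(\mathcal J-c_0)\mathbf a\|$. This proves the lower bound on $g$.

The transform of (10) is
$$(2\cos\theta-c_0)A(\theta)=\operatorname{Re}\big[2\iota e^{ih\theta}(\alpha e^{i\theta}+\eta)\big]+\Delta(\theta),$$
and Parseval's identity gives $\|\Delta^{(l)}\|_2=o_P(gN^l)$. The supremum of $|\Delta^{(l)}|$ within $1/h$ of $\omega$ is at most
$$|\Delta^{(l)}(\omega)|+\int_{\omega-1/h}^{\omega+1/h}|\Delta^{(l+1)}(\theta)|\,d\theta .$$
As a function of $\omega$, this has $L^2$ norm $o_P(gN^l)$. It is therefore $o_P(gN^l)$ at $\omega_p$, which has a density and is independent of $\mathbf T$. For the same reason, $1/(2\cos\omega_p-c_0)=O_P(1)$. Also $|\alpha e^{i\omega}+\eta|^2\ge(1-|\cos\omega|)g^2$. These facts give the bounds on $g_p$ and (11).

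Finally,
$$e^{2i\psi_p}=\iota^2e^{2ih\omega_p}\,\frac{\alpha e^{i\omega_p}+\eta}{\alpha e^{-i\omega_p}+\eta}.$$
Condition on $\mathbf T$ and fix a nonzero integer vector $\mathbf k$. The mean of $\exp(2i\sum k_p\psi_p)$ is a Fourier transform evaluated at $2h\mathbf k$. As $(\alpha,\eta)/g$ ranges over the unit circle, the function being transformed ranges over a compact subset of $L^1$. The Riemann–Lebesgue lemma holds uniformly on such a set, so the mean tends to zero. ∎

The two classes may have nearly equal lowest eigenvalues. The signal could then decide which class contains the minimum eigenvector. The next lemma shows that this choice does not affect the phases. In it, primes refer to the other class.

**Lemma 4:** On the event that both classes are active and $|\lambda-\lambda'|\le\Lambda(g^2+g'^2)/\sqrt N$, we have $\psi_p'=\psi_p+o_P(1)$ modulo $\pi$.

*Proof:* The operator $(\mathcal D\mathbf a)_j=a_{j-1}-a_{j+1}$ changes parity. Put $\mathbf D\mathbf a=\mathcal D\mathbf a-\alpha\mathbf e_1'$ and $\zeta=\mathbf a'^T\mathcal D\mathbf a$. Commuting $\mathcal D$ with $\mathcal T$ gives
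$$(\mathbf T-\lambda\mathbf I)\mathbf D\mathbf a=-|\lambda|\eta\,\mathbf e_0'-\alpha\mathbf t'.\tag{12}$$
By Lemma 2, $\mathcal D\mathbf a=\zeta\mathbf a'+\alpha\mathbf e_1'-\eta\mathbf e_0'+o_P(g)$. Apply $\mathcal J-c_0$, commute it with $\mathcal D$, and use (10). The result is
$$\zeta(\mathcal J-c_0)\mathbf a'=(2\eta+c_0\alpha)\mathbf e_1'-(2\alpha+c_0\eta)\mathbf e_0'+o_P(g).$$
By (10) in the other class, the left side equals
$$\zeta\big[\alpha'\mathbf e_1'+\eta'\mathbf e_0'+(c_0'-c_0)\mathbf a'+o_P(g')\big].$$
The vectors $\mathbf e_1',\mathbf e_0',\mathbf a'$ are asymptotically orthogonal, because $\alpha'=o_P(1)$. Comparing coefficients gives $\zeta g'=O_P(g)$ and
$$\zeta(\eta\alpha'+\alpha\eta')=2(\eta^2-\alpha^2)+o_P(g^2).\tag{13}$$
Exchanging the classes gives $\zeta g=O_P(g')$.

The inner product of (12) with $\mathbf a'$ is
$$(\lambda'-\lambda)\zeta=-2|\lambda|\eta\alpha'-2|\lambda'|\alpha\eta'.$$
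On the stated event, its left side is $O_P(\Lambda gg'/\sqrt N)$. Hence $\eta\alpha'+\alpha\eta'=o_P(gg')$, and (13) gives $\eta^2-\alpha^2=o_P(g^2)$.

Thus, up to $o_P(1)$ in direction, one of $(\alpha,\eta)$ and $(\alpha',\eta')$ is parallel to $(1,1)$ and the other to $(1,-1)$. The arguments of $e^{i\omega}+1$ and $e^{i\omega}-1$ differ by $\pi/2$, and so do those of the two values of $\iota$. The claim follows from (9). ∎

We can now add the signal.

**Proposition:** Let
$$\mathbf H=\mathbf T+\sum_pd_p\mathbf V(\omega_p^*)+\mathbf E_1+\mathbf E_2 .$$
The added terms may depend on $\mathbf T$ and the frequencies. Assume the following.

1. $\omega_p^*-\omega_p=O_P(N^{-5/4})$, and $d_pN/\Lambda\to\infty$ in probability.
2. $\mathbf E_1$ is a real combination of the derivatives $\mathbf V^{(l)}(\omega_p^*)$ with $l\le100$, and $\|\mathbf E_1\|=o_P(\gamma)$.
3. $\mathbf E_2$ is symmetric Toeplitz, and $\|\mathbf E_2\|=O_P(N^{-10})$.

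Let $\mathbf b$ be an even or odd minimum eigenvector of $\mathbf H$, and let $\theta_p$ be the real zero of $B$ nearest to $\omega_p^*$. Then
$$\theta_p-\omega_p^*=\frac{4\Lambda}{d_pN^2}\big(\cot\psi_p+o_P(1)\big),\tag{14}$$
where the $\psi_p$ belong to the class containing $\lambda_{\min}(\mathbf T)$. The reciprocal of the distance from $\omega_p^*$ to the next nearest real zero is $O_P(N)$.

*Proof:* First fix an active class, and let $(\mu,\mathbf b)$ be the lowest eigenpair of $\mathbf H$ in it. Put $\mathbf u_p=\mathbf u(\omega_p^*)$. Let $\Pi$ project onto the span of the vectors $h^{-l}N^{-1/2}\mathbf u^{(l)}(\omega_p^*)$, $0\le l\le100$. Their Gram matrix has a nonsingular limit, and replacing $\omega_p^*$ by $\omega_p$ moves them by $O_P(N^{-1/4})$. By (11),
$$\|\Pi\mathbf a\|=O_P(gN^{-1/2}).$$

The test vector $\mathbf a-\Pi\mathbf a$ gives $\mu\le\lambda+o_P(1)$, while $\mathbf H\ge\mathbf T-o_P(\gamma)\mathbf I$. Hence $\mu-\lambda$ and $\mathbf b^T(\mathbf T-\lambda\mathbf I)\mathbf b$ are both $o_P(\gamma)$. After a choice of sign, Lemma 2 gives
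$$\zeta:=\mathbf a^T\mathbf b=1+o_P(1),\qquad \|(\Lambda\mathbf G_\mu-\mathbf I)\Pi\|=o_P(1).$$

Put $\kappa_p=d_pB(\omega_p^*)$. The eigenvalue equation is
$$(\mathbf T-\mu\mathbf I)\mathbf b=-\mathbf f,\qquad \mathbf f=\sum_p\kappa_p\mathbf u_p+\mathbf E_1\Pi\mathbf b+\mathbf E_2\mathbf b,$$
so $\mathbf b=\zeta\mathbf a-\mathbf G_\mu\mathbf f$. Let $y=gN^{-1/2}+\sqrt N\|\kappa\|/\Lambda$. The term in $\mathbf E_2$ is negligible because $g\ge N^{-2}/2$, and $\|\mathbf G_\mu\mathbf E_1\|=o_P(1)$. Applying $\Pi$ therefore gives $\|\Pi\mathbf b\|=O_P(y)$, and then
$$\mathbf b=\zeta\mathbf a-\Lambda^{-1}\sum_p\kappa_p\mathbf u_p+o_P(y).\tag{15}$$

Multiply (15) by $\mathbf u_p^T$. We have $\mathbf u_p^T\mathbf u_q=(N/2)\delta_{pq}+O_P(1)$ and $1/d_p=o_P(N/\Lambda)$. It follows that
$$\kappa_p=\frac{2\Lambda}N\,g_p\big(\cos\psi_p+o_P(1)\big),\qquad y=O_P(gN^{-1/2}).$$
In particular, $B(\omega_p^*)=\kappa_p/d_p=o_P(g)$. Summation by parts gives $\mathbf u'(\omega_p^*)^T\mathbf u_q=O_P(N)$. Thus (11) and (15) give
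$$B'(\omega_p^*)=-hg_p\big(\sin\psi_p+o_P(1)\big),\qquad \sup_{|\theta-\omega_p|\le1/h}|B''(\theta)|=O_P(N^2g).$$
By Lemma 3, $1/\sin\psi_p=O_P(1)$. Taylor's theorem now proves both assertions for this class, with its own phases.

It remains to identify the class. With high probability, an inactive class cannot contain the minimum eigenvector of $\mathbf H$, because $\mathbf H\ge\mathbf T-o_P(\gamma)\mathbf I$. In an active class,
$$(\mu-\lambda)\zeta=\mathbf a^T\mathbf f=O_P(\Lambda g^2/N).$$
So if the minimizing classes of $\mathbf H$ and $\mathbf T$ differ, the event of Lemma 4 occurs, apart from an event of vanishing probability. That lemma completes the proof. ∎

## VI. CONCLUDING REMARKS

We have found the error law of the PHR method for every fixed window, and its Cauchy limit for long windows and random frequencies. With Gaussian noise and the weights (3), a single minimum eigenvector yields asymptotically efficient estimates under the conditions of Theorem 3.

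Several restrictions remain. The limit theorems concern distributions and do not assert convergence of mean square errors. The Cauchy law is not proved at a prescribed frequency. Joint growth of $N$ and $n$ is treated only for the weighted Toeplitz matrix, and the recursion (2) only for fixed $N$ and with a restart.

## APPENDIX

### A. Fixed Windows

*Proof of Lemma 1:* Put $M=N-2P$ and $Q(\theta)=\prod_p(2\cos\theta-2\cos\omega_p)$. A vector lies in the noise subspace exactly when $\sum b_je^{ij\theta}=Q(\theta)\sum f_je^{ij\theta}$ for some $\mathbf f\in\mathbb R^M$ with centered indices.

Add an independent Gaussian multiple $\xi_0\mathbf I$ to $\mathbf T$, and add $\xi_0$ to $\Xi$. This changes neither $\mathbf b$ nor $\kappa_p$. Then $\mathbf b^T\mathbf T\mathbf b=\mathbf f^T\tilde{\mathbf T}\mathbf f$ and $\|\mathbf b\|^2=\mathbf f^T\mathbf W\mathbf f$. Here $\tilde{\mathbf T}$ and $\mathbf W$ are Toeplitz, with entries $\int\Xi Q^2\cos k\theta$ and $\int Q^2\cos k\theta$.

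The functions $Q^2\cos k\theta$, $0\le k<M$, are linearly independent and have degree less than $N$. So the linear map $\xi\mapsto\tilde{\mathbf T}$ is onto the $M$-dimensional space of symmetric Toeplitz matrices, and $\tilde{\mathbf T}$ has a density.

Apply Carathéodory's theorem to $\tilde{\mathbf T}-\mu\mathbf W$. An even measure with $d$ nodes has $d$ real parameters. If $\mu$ is multiple, then $d\le M-2$. If $\mu$ is simple, then $d=M-1$, and $B'(\omega_p)=0$ fixes a pair of nodes at $\pm\omega_p$. In either exceptional case, $\tilde{\mathbf T}$ lies in a finite union of smooth families with at most $M-1$ parameters, counting $\mu$. This has probability zero.

Finally, reversal of coordinates preserves the minimization problem. A minimizer that is unique up to sign is therefore even or odd. ∎

*Proof of Theorem 1:*

*Limit law.* Write $\mathbf x(t)=\mathbf S\mathbf z(t)+\mathbf v(t)$ with deterministic $\mathbf z(t)$. Then $n^{-1}\sum\mathbf z\mathbf z^T=\boldsymbol\Sigma+O(1/n)$, where $\boldsymbol\Sigma$ is diagonal and contains each $\rho_p$ twice. Shifting the summation index gives $n^{-1}\sum\mathbf v\mathbf z^T=\mathbf S\mathbf Y+O_P(1/n)$ with $\mathbf Y=O_P(n^{-1/2})$. The same shift in the noise term gives
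$$\mathbf R(n)=r\mathbf I+\mathbf S\hat{\boldsymbol\Sigma}\mathbf S^T+n^{-1/2}\mathbf T(\hat\xi)+O_P(1/n).$$
Here $r$ is a scalar, $\hat{\boldsymbol\Sigma}\to\boldsymbol\Sigma$, and $\hat\xi_k=n^{-1/2}\sum_tv(t)v(t-k)$. The central limit theorem for finitely dependent sequences gives $\hat\xi\Rightarrow\xi$.

By the Skorokhod representation, it suffices to consider
$$\mathbf H_L=L\,\mathbf S\boldsymbol\Sigma_L\mathbf S^T+\mathbf T_L,\qquad L\to\infty,\quad\boldsymbol\Sigma_L\to\boldsymbol\Sigma,\quad\mathbf T_L\to\mathbf T.$$
Its lowest eigenvalue $\mu_L$ lies between $-\|\mathbf T_L\|$ and $\mathbf b^T\mathbf T_L\mathbf b$. The eigenvalue equation shows that the unit eigenvector satisfies $\mathbf S^T\mathbf a_L=O(1/L)$. Every limit point of $\mathbf a_L$ thus solves the constrained problem. Hence $\mathbf a_L\to\mathbf b$ after a choice of sign, and $\mu_L\to\mu$.

The eigenvalue equation now gives $L\,\mathbf S\boldsymbol\Sigma\mathbf S^T\mathbf a_L\to\sum\kappa_p\mathbf u(\omega_p)$. So $L\,\mathbf u(\omega_p)^T\mathbf a_L\to\kappa_p/\rho_p$, and the corresponding limit for the other parity is zero. Since $B$ has a simple zero at $\omega_p$,
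$$L(\hat\omega_p-\omega_p)\to Z_p.\tag{16}$$
The same compactness argument keeps the second eigenvalue of $\mathbf H_L$ away from $\mu_L$.

*The recursion.* We use a ratio estimate of the type in [4]. Let $\mathbf q$ be the unit minimum eigenvector of $\mathbf R(n)$, and let $\Gamma$ be the gap between the two largest eigenvalues of $\mathbf R^{-1}(n)$. We have just shown that $1/\Gamma=O_P(\sqrt n)$. Kolmogorov's inequality, applied to each residue class of times modulo $N$, gives
$$\varepsilon:=\max_{n-m\le k\le n}\|\mathbf R^{-1}(k)-\mathbf R^{-1}(n)\|=O_P(\sqrt m/n)=o_P(\Gamma).$$

Let $f(k)$ be the tangent of the angle between the lines spanned by $\mathbf a(k)$ and $\mathbf q$. Initially $f=O_P(1)$. With high probability, as long as $f$ stays bounded,
$$f(k)\le(1-\Gamma/2)f(k-1)+C\varepsilon(1+f(k-1))^2 .$$
Since $\varepsilon/\Gamma\to0$ and $m\Gamma\to\infty$, $f$ does stay bounded, and $f(n)=o_P(1)$.

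Let $\Pi_n$ project onto the top $2P$ eigenvectors of $\mathbf R(n)$. The ratio $\|\Pi_n\mathbf a(k)\|/|\mathbf q^T\mathbf a(k)|$ obeys a similar recursion with a fixed contraction factor and forcing $O_P(\varepsilon)$. It is therefore $o_P(n^{-1/2})$ at time $n$. Also $\|\mathbf S^T(\mathbf I-\Pi_n)\|=O_P(n^{-1/2})$. After normalization, $\mathbf a(n)-\mathbf q=o_P(1)$ and $\mathbf S^T(\mathbf a(n)-\mathbf q)=o_P(n^{-1/2})$. Thus (16) is unchanged.

*Tails.* If $M\le2$, then $\mathbf b$ has finitely many possible values, so $|Z_p|\le C\|\xi\|$.

Let $M\ge3$. Choose $\xi^*$, including $\xi_0$, so that $\tilde{\mathbf T}$ is the moment matrix of $M-1$ nodes that include $\pm\omega_p$. At $\xi^*$, the eigenvalue $\mu$ is simple and $B$ has a double zero at $\omega_p$. Put $B_l=B/(2\cos\theta-2\cos\omega_p)^l$ for $l=1,2$. Testing (4) against the vector with transform $B_2$ gives
$$-\kappa_pB_2(\omega_p)=\int(\Xi-\mu)B_1^2>0.$$
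The inequality holds because $B_1$ comes from the noise subspace and is not proportional to $B$. Hence $\kappa_p\ne0$.

In a small ball around $\xi^*$, $\kappa_p$ is bounded away from zero and $B'(\omega_p)$ is Lipschitz. The latter takes both signs, as is seen by moving the pair of nodes across $\pm\omega_p$. It therefore vanishes somewhere on each segment of a tube of parallel segments. So the subset of the ball where $|B'(\omega_p)|\le s$ has Gaussian measure at least $cs$ for small $s$. This proves the tail bound, and Fatou's lemma gives the last assertion. ∎

### B. Proof of Lemma 2

We first take $\mathbf T=\mathbf T^0$ and put $\delta=\epsilon/7$. A *filter of length* $M$ is a function $F(\theta)=\sum_{j=0}^{M-1}f_je^{ij\theta}$ with complex coefficients. Its norm is the $L^2$ norm.

We use Gaussian concentration [14]: if $Y$ is the supremum of a centered Gaussian family with variances at most $s^2$, then $\Pr(Y>EY+y)\le e^{-y^2/2s^2}$. On an arc of length $1/N$, the supremum of $|\Xi|$ has mean $O(\sqrt N)$, as is seen by integrating $|\Xi'|$. It follows that the mean is $O(\sqrt{N\log k})$ on an arc of length $k/N$, $k\ge2$. In particular, $\|\Xi\|_\infty\le C\Lambda$ both in mean and with high probability.

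*Step 1: Low eigenvectors are concentrated in frequency.* The idea of localizing in frequency comes from [10]. We show that, with high probability, every even or odd unit vector satisfies
$$\mathbf a^T\mathbf T\mathbf a\le-(1-\delta)\Lambda\quad\Longrightarrow\quad\int A^4\ge N^{1-6\delta}.\tag{17}$$

Let $m=\lfloor N/\log N\rfloor$, and let $I_\varphi$ be the arc of half-length $(\log N)^2/N$ around $\varphi$. Define $Y(\varphi)$ as the supremum of $-\int_{I_\varphi}\Xi|F|^2$ over filters of length $N+m$ and norm at most one. Then $EY(\varphi)=O(\sqrt{N\log\log N})=o(\Lambda)$.

If $I_\varphi$ and $-I_\varphi$ are disjoint, Bessel's inequality bounds each variance by
$$\int_{I_\varphi}|F|^4\le(K^2+o(1))N.$$
For the last inequality, shift $\varphi$ to zero and apply (5), rescaled, to the step function $\sum f_j1_{[j,j+1)}$. Its Fourier transform has modulus $(1+o(1))|F|$ on the arc.

For such $\varphi$, concentration gives $\Pr(Y(\varphi)>(1-2\delta)\Lambda)\le N^{-1+4\delta}$. The other $\varphi$ form a set of measure $O((\log N)^2/N)$. Hence $\Omega=\{\varphi:Y(\varphi)>(1-2\delta)\Lambda\}$ has measure at most $N^{-1+5\delta}$ with high probability.

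Let $\Phi=|m^{-1/2}\sum_{j=0}^{m-1}e^{ij\theta}|^2$. Its mass outside $I_0$ is $o(1)$, and $A^2(\theta)\Phi(\theta-\varphi)$ is the squared modulus of a filter of length $N+m$. Averaging over $\varphi$ gives
$$-\mathbf a^T\mathbf T\mathbf a\le\int Y\,(A^2*\Phi)+o(\Lambda)\le(1-2\delta+o(1))\Lambda+C\Lambda\int_\Omega A^2*\Phi .$$
The last integral is at most $|\Omega|^{1/2}\|A^2\|_2$. This proves (17).

*Step 2: The gap.* We integrate a free energy by parts, a familiar device in the theory of disordered systems. Restrict $\mathbf T$ to one class, with eigenpairs $(\lambda_i,\mathbf a_i)$ in increasing order. Put
$$\tau=N^\epsilon/\Lambda,\qquad \Psi(\xi)=\tau^{-1}\log\operatorname{tr}e^{-\tau\mathbf T},\qquad \pi_i=e^{-\tau\lambda_i}/\operatorname{tr}e^{-\tau\mathbf T}.$$
With $J^k_{ij}=\int2\cos k\theta\,A_iA_j$, Duhamel's formula gives
$$\tau^{-1}\partial_k^2\Psi=\sum_{i\ne j}\Big[(J^k_{ij})^2\int_0^1\pi_i^s\pi_j^{1-s}ds+\tfrac12\pi_i\pi_j(J^k_{ii}-J^k_{jj})^2\Big].$$
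The inner integral is at least $\sqrt{\pi_i\pi_j}\ge2\pi_i\pi_j$. For $i\ne j$, both $A_iA_j$ and $A_i^2-A_j^2$ are even trigonometric polynomials of degree less than $N$ with mean zero. Summing over $k$ by Parseval's identity gives
$$\nabla^2\Psi\ge\tau\sum_{i\ne j}\pi_i\pi_j\int(A_i^2+A_j^2)^2\ge2\tau\sum_i\pi_i(1-\pi_i)\int A_i^4 .$$

Consider the event that (17) holds, $\lambda_1\le-(1-\delta/2)\Lambda$, and $\lambda_2-\lambda_1\le1/\tau$. On it, every $\pi_i$ is at most $3/4$. For large $N$, the eigenvalues below $-(1-\delta)\Lambda$ also carry weight at least $1/2$. So $\nabla^2\Psi\ge\tau N^{1-6\delta}/4$ on this event.

On the other hand, Gaussian integration by parts gives
$$E\nabla^2\Psi=E[\xi\cdot\nabla\Psi]=-E\sum_i\pi_i\lambda_i\le C\Lambda .$$
The event therefore has probability $O(N^{-\delta}\log N)$. Thus, with high probability, each class with $\lambda_1\le-(1-\delta/2)\Lambda$ has gap at least $\Lambda N^{-\epsilon}$. By (6), this covers the active classes.

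*Step 3: The resolvent.* Expand powers of $\mathbf T$ as sums over walks. All joint moments of the $\xi_k$ are nonnegative. The walks of $2k$ steps from a given point therefore have total expected weight at most $E(2\sum_j\xi_j)^{2k}\le(4kN)^k$. Consequently
$$E\|\mathbf T^k\mathbf e_0\|^2\le4(4kN)^k,\qquad E\|\mathbf T^k\mathbf f\|^2\le N(4kN)^k,$$
$$E\|\mathbf T^k\mathbf t\|^2\le4\big(4(k+1)N\big)^{k+1}.$$

For $|\mu-\lambda|\le2\gamma$ we have $\mu=-(1+o_P(1))\Lambda$. Separate the eigenvalues of modulus at most $\Lambda/2$ from the rest. For every $\mathbf y$ in the class, this gives
$$\|\Lambda\mathbf G_\mu\mathbf y-\mathbf y\|\le o_P(1)\|\mathbf y\|+\frac{3\|\mathbf T\mathbf y\|}\Lambda+4N^\epsilon\Big(\frac2\Lambda\Big)^k\|\mathbf T^k\mathbf y\|.$$
Take $k=\lfloor(\log N)/100\rfloor$. Since $K^2\ge2/3$,
$$(2/\Lambda)^k(4kN)^{k/2}\le0.12^{k/2}=O(N^{-2\epsilon}).$$
The error is thus $o_P(1)$ for $\mathbf e_0$, and $o_P(\sqrt N)$ for $\mathbf f$ and $\mathbf t$. Since $\|\mathbf t\|=O_P(\sqrt N)=o_P(\Lambda)$, all three estimates follow.

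*Step 4: Nearly Gaussian matrices.* The gap transfers from $\mathbf T^0$ to $\mathbf T$ by Weyl's inequality. For either matrix,
$$\mathbf G_\mu=\frac1{2\pi i}\oint\frac{(\mathbf T-z\mathbf I)^{-1}}{z-\mu}\,dz,$$
where the circle has radius $\Lambda N^{-\epsilon}/4$ and is centered at the lowest eigenvalue of $\mathbf T^0$ in the class. The resolvent identity gives $\Lambda\|\mathbf G_\mu-\mathbf G_\mu^0\|=O_P(N^{-3\epsilon})$. Also $\|\mathbf t-\mathbf t^0\|\le2\|\mathbf T-\mathbf T^0\|$. The estimates of Step 3 therefore transfer. ∎

### C. Long Windows

*Proof of Theorem 2:* Apply the Proposition to $\mathbf T+L\sum\rho_p\mathbf V(\omega_p)$. By (16), we may choose $L=L_N\ge1$ so large that $L(\theta_p-\omega_p)=Z_p+o_P(N^{-2})$. Then (14) gives
$$\rho_pN^2Z_p/(4\Lambda)=\cot\psi_p+o_P(1).$$
The cotangent of a uniform angle is standard Cauchy, so Lemma 3 completes the proof. ∎

Theorem 3 needs two preliminary results.

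**Lemma 5:** For Gaussian noise, $N\to\infty$ and $N\le n^{3/4}$, there are constants $W\to6/5$ such that
$$\xi_k=(nW)^{-1/2}\sum_tw\Big(\frac{t-k/2}n\Big)v(t)v(t-k)$$
defines a nearly Gaussian matrix.

*Proof:* Cut time into blocks of odd length $\ell\sim n^{7/8}$. Put $w_b=w(b\ell/n)$ and $W=(\ell/n)\sum_bw_b^2$. Define $\tilde\xi_k$ by using the weight $w_b$ on block $b$ and taking lags cyclically within that block.

For each $\theta$, $\Xi(\theta)-\tilde\Xi(\theta)$ is a Gaussian quadratic form with zero diagonal. Since $w'$ is bounded, its variance is at most $CN[(\ell/n)^2+N/\ell]$. All moments of such forms are comparable, so its $L^q$ norm is $O(\sqrt N\,n^{-1/16})$ for each fixed $q$.

The discrete Fourier transform on the blocks gives
$$\tilde\xi_k=\sum_{0\le j<\ell/2}s_j\cos(2\pi jk/\ell)\,U_j,$$
where $s_0=\sqrt{2/\ell}$ and $s_j=2/\sqrt\ell$ for $j\ge1$. The $U_j$ are independent. Each is a standardized sum, with weights $w_b$, of independent chi-square periodogram values. The coefficient rows for $1\le k<N$ are orthonormal. Replacing the $U_j$ by independent standard normal $U_j^0$ thus produces a standard normal vector $\xi^0$.

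Couple each pair $U_j,U_j^0$ by quantiles. The $L^1$ Berry–Esseen theorem [15] bounds $E|U_j-U_j^0|$ by a constant times the sum of the third absolute moments of the summands, which is $O(n^{-1/16})$. All moments of $U_j$ are bounded, so Hölder's inequality gives $\|U_j-U_j^0\|_2=O(n^{-1/33})$.

Now $\tilde\Xi(\theta)-\Xi^0(\theta)=\sum c_j(U_j-U_j^0)$, where $\sum c_j^2\le4N$ and $|c_j|\le4N/\sqrt\ell$. For fixed $q\ge4$, Rosenthal's inequality [14] bounds its $L^q$ norm by
$$C_q\big(n^{-1/33}\|c\|_2+\|c\|_q\big)=O(\sqrt N\,n^{-1/33}).$$

A trigonometric polynomial $f$ of degree less than $N$ satisfies $\|f\|_\infty\le CN^{1/q}\|f\|_q$. Taking $q=200$ gives $\|\mathbf T-\mathbf T^0\|\le\|\Xi-\Xi^0\|_\infty=o_P(\sqrt N\,n^{-1/40})$. ∎

**Lemma 6:** Let $\mathbf H$ be symmetric Toeplitz with $\|\mathbf H-\sum d_p\mathbf V(\omega_p^*)\|=O_P(\Lambda)$. Suppose that $\omega_p^*-\omega_p=o_P(1)$ and $d_pN/\Lambda\to\infty$ in probability. Let $\nu$ be the Carathéodory measure of $\mathbf H-\lambda_{\min}(\mathbf H)\mathbf I$. Fix $\delta>0$, and let $I_p$ be the arc of half-length $\delta/N$ around $\omega_p^*$.

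(i) Outside $\bigcup_p\pm I_p$, the mass in any arc of length $2/N$ is $O_P(\Lambda/N)$, uniformly.

(ii) $d_p/\nu(I_p)=O_P(1)$, and $\int_{I_p}(\theta-\omega_p^*)\,d\nu=O_P(\Lambda/N^2)$.

*Proof:* We have $\lambda_{\min}(\mathbf H)=O_P(\Lambda)$. So, uniformly over filters of length $N$,
$$\int F_1\overline{F_2}\,d\nu=\frac12\sum_{p,\pm}d_p(F_1\overline{F_2})(\pm\omega_p^*)+O_P(\Lambda)\|F_1\|\|F_2\|.\tag{18}$$

Take $\varphi$ outside $\bigcup\pm I_p$. Start with the Dirichlet filter of length $\lfloor N/4\rfloor$ centered at $\varphi$ and equal to one there. For each of the $2P$ points $\omega=\pm\omega_p^*$, multiply it by
$$\frac{1-e^{im(\theta-\omega)}}{1-e^{im(\varphi-\omega)}},$$
choosing $m\le N/(8P)$ so that the denominator is bounded away from zero. The result $F$ has length at most $N/2$ and vanishes at every $\pm\omega_p^*$. It also satisfies $F(\varphi)=1$ and $\|F\|^2=O(1/N)$. Since $|F'|=O(N)$, we have $|F|\ge1/2$ within $c/N$ of $\varphi$. Now (18) and a finite covering give (i).

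For (ii), make the same construction at $\varphi=\omega_p^*$, omitting the factor for that point. Put $\vartheta=\theta-\omega_p^*\in[-\pi,\pi]$. By (18), uniformly in $0\le m\le N/2$,
$$\int|F|^2e^{im\vartheta}d\nu=d_p/2+O_P(\Lambda/N).\tag{19}$$
Subtract this from the case $m=0$ and average the real parts over $m$. This gives
$$\int|F|^2\min(1,N^2\vartheta^2)\,d\nu=O_P(\Lambda/N).\tag{20}$$
Since $F$ is bounded, (19) and (20) imply the first claim.

On $|\vartheta|\le c/N$ we have $|F|\ge1/2$ and $|F|^2\sin m\vartheta=m\vartheta+O(N^2\vartheta^2)$. The imaginary part of (19) with $m=\lfloor N/2\rfloor$, together with (20), proves the second claim on this arc. Part (i) transfers it to $I_p$. ∎

*Proof of Theorem 3:* We have $\|w^{(l)}\|_\infty=O((\log n)^l)$, $\int_0^1w\to1$, and $\int_0^1w'^2\to12$. Split (3) into signal, cross and noise terms.

By Poisson summation, the signal term is $(\int_0^1w)\sum\rho_p\cos k\omega_p+O_P(n^{-20})$, uniformly in $k$.

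The cross term of the $p$th sinusoid is
$$\frac{\beta_p}n\sum_tv(t)\sum_\pm w\Big(\frac{t\pm k/2}n\Big)\cos(\omega_p(t\pm k)+\phi_p).$$
Expand $w$ around $t/n$. Since $N\log n/n\le n^{-1/5}$ for large $n$, this becomes
$$\sum_{l=0}^{100}y_{pl}\,n^{-l}\,\partial_\omega^l\cos k\omega\big|_{\omega=\omega_p}+O_P(n^{-20}).$$
The coefficients do not depend on $k$, and $y_{pl}=O_P(\sqrt{\rho_p/n}\,(\log n)^l)$. In particular,
$$y_{p1}=\frac{\beta_p}n\sum_tv(t)\,w'(t/n)\sin(\omega_pt+\phi_p).$$
Given the frequencies, the variables $y_{p1}\sqrt{n/(12\rho_p)}$ are jointly Gaussian, with covariance tending to $\mathbf I$.

Absorb the first two terms into the power and the frequency by putting
$$\rho_p^*=\rho_p\int_0^1w+y_{p0},\qquad \omega_p^*=\omega_p+\frac{y_{p1}}{n\rho_p^*}.$$
Condition (7) implies $n\rho_p\to\infty$, so $\rho_p^*/\rho_p\to1$ in probability. Hence
$$\omega_p^*-\omega_p=\sqrt{12/(\rho_pn^3)}\;X_p,\tag{21}$$
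with $(X_p)$ as in the theorem. By (7) and $n\ge N^{4/3}$, this shift is $O_P(N^{-17/12})$. It is also $o_P(1/n)$.

Re-expand the signal and cross terms around $\omega_p^*$. The zeroth-order coefficient is $\rho_p^*$, and the first-order coefficient vanishes. For $2\le l\le100$, the coefficient of the $l$th derivative is $O_P(n^{-1/2-l}(\log n)^l)$. The remainder is still $O_P(n^{-20})$.

Multiply the Toeplitz matrix of the $\hat r_k$ by $\sqrt{n/W}$ and discard the diagonal of the noise term. By Lemma 5, the result has the form of $\mathbf H$ in the Proposition, with
$$d_p=\rho_p^*\sqrt{n/W},\qquad \|\mathbf E_1\|=O_P\Big(\frac{N^3(\log n)^2}{n^2}\Big)=o_P(\gamma),\qquad \|\mathbf E_2\|=O_P(N^{-10}).$$
Condition (7) gives $d_pN/\Lambda\to\infty$.

(a) Every node is a zero of $B$. By the Proposition, the probability that $\theta_p$ is the only zero in $I_p$ is eventually as close to one as desired, provided $\delta$ is small. By Lemma 6, $\theta_p$ is then a node whose power is at least of order $d_p\gg\Lambda/N$. All other nodes in $(0,\pi)$ have power $O_P(\Lambda/N)$. Thus $\hat\omega_p=\theta_p$ with high probability. Adding (14) and (21) gives (8), because
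$$\frac{4\Lambda}{d_pN^2}=(1+o_P(1))\,\frac K{\rho_p}\sqrt{\frac{192\log N}{5N^3n}}.$$
Lemma 3 gives the limit of $(C_p)$.

(b) The expansion above and Lemmas 5 and 6 also hold for fixed frequencies. Take $\delta=1$. We argue by induction over the steps that each $I_p$ already used retains mass $O_P(\Lambda/N)$.

By Lemma 6, the next chosen interval $I$ must then meet an unused $I_p$. Its maximality gives
$$\nu(I_p\setminus I)\le\nu(I\setminus I_p)=O_P(\Lambda/N),$$
which continues the induction. By Lemma 6(ii), the power-weighted mean over $I$ is $\omega_p^*+O_P(\Lambda/(d_pN^2))$. Together with (21), this proves (b).

(c) The ratio of the second coefficient in (8) to the first is $K\sqrt{16n^2\log N/(5\rho_pN^3)}$, which tends to zero. ∎
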